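# CORE: T Random Samples Are Worth O(log T) Variables of Exact Search in Distributed Constraint Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Random sampling offers the simplest guarantee for Distributed Constraint Optimization Problems (DCOP): $T$ samples reach roughly the best $1/T$ fraction of all assignments, however large the problem is. This paper asks how much exact search those samples are worth, and shows that the answer is $\Theta(\log T)$ variables. On graphs of bounded degree, the deterministic algorithm CORE solves one subproblem of that size, and is never worse than the expected best of $T$ samples, whatever the costs. If the graph is also planar, it does in polynomial time what sampling does with $n^{\log n}$ samples. Extensions to sparse and to arbitrary graphs are given, together with lower bounds.

## 1 Introduction

In a DCOP, a group of agents chooses values for its variables so as to minimize a sum of local costs. Exact algorithms, such as DPOP (Petcu and Faltings 2005), exploit the constraint graph, but become expensive as its width grows. Local algorithms, such as MGM (Maheswaran, Pearce, and Tambe 2004) and DSA (Zhang et al. 2005), are cheap but can get stuck. A third family is based on sampling. It was introduced in (Ottens, Dimitrakakis, and Faltings 2012) with the algorithms RANDOM and DUCT. That paper observes that the regret of RANDOM depends only on the fraction of good assignments, whereas a fixed enumeration order can be made to see the worst assignments first.

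This paper asks for the rate of exchange between the first family and the third. *How many variables must be optimized exactly in order to do as well as $T$ random samples, on every instance?* We give three answers, none of which makes an assumption on the costs.

- On graphs of bounded degree, it suffices to optimize the $O(\log T)$ most influential variables and their neighbors, and to complete the assignment locally. This deterministic procedure is never worse than the *expected* result of RANDOM (Theorem 1).
- On sparse graphs of unbounded degree, that guarantee is NP-hard to obtain. A deterministic search of depth $O(\log T)$ still reaches the best $1/T$ fraction (Theorem 2).
- On arbitrary graphs, a random substitution reaches that fraction with $(1+\epsilon)\log_d T$ variables of domain size $d$, while keeping the arity bounded (Theorem 3).

Fewer variables do not suffice (Theorem 4). On graphs of bounded degree, it follows that the work of sampling can be reduced from $T$ to $T^{o(1)}$ for small integer costs, and to $\exp(O(\sqrt{\log T}))$ for arbitrary costs if the graph is planar.

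To our knowledge, no earlier method for weighted problems on these graphs achieves the guarantee of RANDOM with $T^{o(1)}$ work, or deterministically in time polynomial in $n$ and $T$. The closest work is domination analysis: Alon, Gutin, and Krivelevich (2004) deterministically match a constant fraction of all assignments of Max-Cut and Max-$r$-SAT. Derandomizations of polynomial threshold functions (Meka and Zuckerman 2013; De and Servedio 2014) need no sparsity, but take time superpolynomial in $T$. Problems with only hard constraints and many solutions are treated in (Hirsch 1998) and (Cardinal, Nummenpalo, and Welzl 2017). The kernels of (Alon et al. 2011) are parameterized by the additive gain over the mean, which has no fixed relation to $T$.

Several of our tools are borrowed. Beating the mean by local responses follows (Håstad 2000) and (Barak et al. 2015). Separating a few heavy terms from a light tail follows (Montgomery-Smith 1990). Branching towards a higher density of solutions follows Hirsch. Theorem 3 is a bounded-arity form of the hashing step in (Paturi and Pudlák 2010). It uses low-density generator codes, as in (Martinian and Wainwright 2006), and a hypercontractive second moment bound, as in (Amireddy et al. 2024). See (Bogdanov and Guo 2013) for a dual problem.

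Section 2 fixes the model and Section 3 describes the algorithms. Section 4 contains the proofs, Section 5 derives running times, and Section 6 concludes.

## 2 Distributed Constraint Optimization

**Definition 1.** *A DCOP has variables $x_1,\dots,x_n$, each owned by one agent, with finite domains $D_i$ and product space $\mathcal D$. Its cost $f:\mathcal D\to\mathbb R\cup\{\infty\}$ is a sum of constraints, each given as a table over a set of variables, its scope. Two variables are neighbors in the constraint graph if they share a scope.*

Domains have size at most $d\ge2$, and scopes have size at most $r$, the *arity*. Constraints with the same scope are merged. Costs are taken to be finite, and the end of Section 3 removes this restriction. We write $U$ for the uniform distribution, on $\mathcal D$ or on any subset of the variables.

**Definition 2.** *The rank of an assignment is $\operatorname{rank}(\mathbf x)\triangleq U(\{\mathbf x' : f(\mathbf x')<f(\mathbf x)\})$. An assignment matches $T$ samples if its rank is less than $1/T$.*

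Throughout, $T\ge2$. The assignments that match $T$ samples form a set $S_T=\{f\le\theta\}$ for some $\theta$. It contains the $\lceil|\mathcal D|/T\rceil$ cheapest assignments, so $U(S_T)\ge1/T$.

## 3 Replacing Samples by Search

### Notation and Concepts

Let $N(i)$ be the set of neighbors of $i$, and let $N[A]$ be the set $A$ together with all its neighbors. Write $\mathbf x^{i\leftarrow v}$ for $\mathbf x$ with $x_i$ set to $v$, and $\bar f_i(\mathbf x)$ for the average of $f(\mathbf x^{i\leftarrow v})$ over $v$. The *range* and the *gain* of agent $i$ are

$$R_i(\mathbf x)\triangleq\max_v f(\mathbf x^{i\leftarrow v})-\min_v f(\mathbf x^{i\leftarrow v}),\qquad g_i(\mathbf x)\triangleq\bar f_i(\mathbf x)-\min_v f(\mathbf x^{i\leftarrow v}).$$

Both depend only on $\mathbf x_{N(i)}$, and $R_i/d\le g_i\le R_i$. The *weight* of $i$ is $W_i\triangleq\max_{\mathbf x}R_i(\mathbf x)$, and $W(A)\triangleq\sum_{i\in A}W_i$.

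An agent *responds* by taking its first minimizing value, given the values of its neighbors. No constraint contains two members of an independent set $I$, so their gains add up:

$$\min_{\mathbf x_I}f(\mathbf x)=\mathbb E_{\mathbf x_I\sim U}f(\mathbf x)-\sum_{i\in I}g_i(\mathbf x).\tag{1}$$

If the maximum degree is $\Delta$, greedy coloring finds in any set $A$ an independent subset of weight at least $W(A)/(\Delta+1)$.

### Random Sampling: The Benchmark

As in the analysis of Ottens, Dimitrakakis, and Faltings, RANDOM draws $T$ independent uniform assignments and keeps the best. It returns any given $\mathbf x$ with probability at most $T\,U(\mathbf x)$. The law of its output therefore has Kullback-Leibler divergence at most $\ln T$ from $U$, and its expected cost is at least

$$V(T)\triangleq\min\{\mathbb E_\nu f : \mathrm{KL}(\nu\|U)\le\ln T\}.\tag{2}$$

An assignment of cost at most $V(T)$ also matches $T$ samples. Otherwise the uniform distribution on the strictly better assignments would be admissible in (2), with a mean below $V(T)$.

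### Bounded Degree: The CORE algorithm

Suppose that the degree is at most $\Delta\ge1$, and set

$$c\triangleq\frac1{d(1+2d\Delta)^{r-1}},\qquad \eta\triangleq\frac{c}{3(\Delta+1)(2\Delta^2+1)},\qquad s\triangleq\left\lceil\frac{(\Delta+1)\ln T}{\eta^2}\right\rceil.\tag{3}$$

**Algorithm 1: CORE**

1. If $s\ge n$, solve the problem exactly and stop. Otherwise number the variables so that $W_1\ge\dots\ge W_n$.
2. Let $K=N[\{1,\dots,s\}]$ be the *core*. Find an exact minimizer $a^*$ of $f_K(a)\triangleq\mathbb E_U[f\mid\mathbf x_K=a]$.
3. Let $F$ be the set of variables outside $N[K]$. Choose an independent set $I\subseteq F$ with $W(I)\ge W(F)/(\Delta+1)$.
4. Consider the random assignment in which $\mathbf x_K=a^*$, the variables outside $K\cup I$ are uniform, and the agents in $I$ respond. Fix the uniform variables one at a time, each to a value that minimizes the conditional expected cost. Return the result.

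The function $f_K$ is obtained by averaging each constraint over its variables outside $K$. It is thus an ordinary DCOP on the subgraph induced by $K$. By (1), each choice in step 4 involves only agents within distance two.

For fixed $d$ and $\Delta$, everything except the exact minimization takes $O(n\log n)$ arithmetic operations. The agents can select the $s$ largest weights, and collect $f_K$ at the root, with a few passes along a pseudo-tree. They exchange $O(n)$ messages of $O(\log T)$ numbers each, where RANDOM needs order $nT$ messages.

### Sparse Graphs: The BRANCH algorithm

A graph is *$\kappa$-degenerate* if its variables can be ordered so that each has at most $\kappa$ earlier neighbors. All planar graphs are 5-degenerate. In such graphs, one variable can switch off many constraints, so we choose the heavy variables adaptively.

Given a partial assignment $a$, let $f^a$ be the cost as a function of the free variables. Taking these in the above order, let

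$$\ell_i\triangleq\mathbb E_U[f^a\mid\mathbf x_{\le i}]-\mathbb E_U[f^a\mid\mathbf x_{<i}],\qquad w_i\triangleq\max|\ell_i|.$$

Then $f^a=\mathbb E_Uf^a+\sum_i\ell_i$. Each $\ell_i$ averages to zero over $x_i$, and depends only on $x_i$ and its earlier neighbors.

**Algorithm 2: BRANCH$(a,B)$**

1. Properly color the free variables with $\kappa+1$ colors. Let $I$ be the class with the largest sum of the $w_i$.
2. Let the free variables outside $I$ be uniform, and let each $i\in I$ minimize $\ell_i$ given its earlier neighbors. Remove the randomness by conditional expectations, and record the assignment.
3. For each $1\le j\le B$, up to the number of free variables, let $J_j$ consist of the $j$ free variables with the largest $w_i$ and their earlier free neighbors. For each assignment $b$ to $J_j$, call BRANCH$(a\cup b,B-j)$.

The search starts from the empty assignment with budget $B_0\triangleq\lceil2\lambda^{-2}\ln T\rceil$, where $\lambda\triangleq d^{-(\kappa+1)}/(\kappa+1)$. It returns the best recorded assignment.

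### Arbitrary Graphs: The FOLD algorithm

Here we take all domains to be $\mathbb Z_d$. Unequal domains can be brought to a common size by repeating each of their values equally often, which preserves ranks.

Introduce $m$ auxiliary variables $\mathbf y\in\mathbb Z_d^m$. Each agent $i$ draws $k$ indices $h_{ij}\in\{1,\dots,m\}$ and $k$ permutations $\sigma_{ij}$ of $\mathbb Z_d$, all uniformly and independently. It commits to the value

$$x_i(\mathbf y)\triangleq\sum_{j=1}^k\sigma_{ij}(y_{h_{ij}})\bmod d.\tag{4}$$

Then $f(\mathbf x(\mathbf y))$ is a DCOP of arity at most $kr$ in $\mathbf y$, which FOLD solves exactly. Tables with equal scopes can be added on their way to the root. For fixed $d$, $k$ and $r$, one upward pass with messages of $O(m^{kr})$ numbers is enough, whatever the width of the graph.

### Hard Constraints

Replace each infinite entry by a penalty so large that every infeasible assignment costs more than every feasible one. This cannot decrease a rank, so rank guarantees carry over to the original problem. If the original $V(T)$ is finite, then an assignment with penalized cost at most $V(T)$ is feasible, so Theorem 1 carries over too. None of the three algorithms normalizes the costs, and their guarantees do not depend on the size of the penalty.

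## 4 Theoretical Analysis

We first show that a response to uniform neighbors earns a fixed share of an agent's weight.

**Lemma 1.** *If the degree is at most $\Delta$, then $\mathbb E_Ug_i\ge cW_i$ for every $i$.*

*Proof.* Choose $v,v'$ such that $h(\mathbf x)\triangleq f(\mathbf x^{i\leftarrow v})-f(\mathbf x^{i\leftarrow v'})$ has $\max|h|=W_i$. This is a sum of functions of at most $r-1$ variables in $N(i)$. Its Hoeffding decomposition is therefore $h=\sum_Ah_A$, over the sets $A\subseteq N(i)$ with $|A|\le r-1$, where

$$h_A=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\,\mathbb E_U[h\mid\mathbf x_{A'}].$$

Each conditional expectation has absolute value at most $d^{|A|}\mathbb E_U|h|$. Hence

$$W_i\le\sum_{j<r}\binom\Delta j(2d)^j\,\mathbb E_U|h|\le(1+2d\Delta)^{r-1}\mathbb E_U|h|.$$

The claim follows from $g_i\ge R_i/d\ge|h|/d$. □

The idea of the main theorem is that a divergence of $\ln T$ can noticeably bias only $O(\log T)$ neighborhoods. Everywhere else, sampling earns a small share of the weight, and responding earns more.

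**Theorem 1.** *On every DCOP of degree at most $\Delta$,* CORE *optimizes $(d\Delta)^{O(r)}\log T$ variables exactly and returns an assignment $\hat{\mathbf x}$ with $f(\hat{\mathbf x})\le V(T)$. In particular, $\hat{\mathbf x}$ matches $T$ samples, and its regret is at most the expected regret of* RANDOM *after $T$ samples.*

*Proof.* The size bound follows from $|K|\le(\Delta+1)s$. Assume $s<n$, since otherwise $\hat{\mathbf x}$ is optimal. The agents in $I$ have no neighbors in $K$, so (1) and Lemma 1 give

$$f(\hat{\mathbf x})\le f_K(a^*)-\frac{c\,W(F)}{\Delta+1}.\tag{5}$$

Let $X\sim\nu$, where $\mathrm{KL}(\nu\|U)\le t\triangleq\ln T$. We show that $f(\hat{\mathbf x})\le\mathbb Ef(X)$.

*Choosing a cut.* Let $\delta_i$ be the total variation distance between the law of $X_{N[i]}$ and $U$. Shearer's inequality states that if each variable lies in at most $q$ sets of a family, then the divergences from $U$ of the marginals on these sets sum to at most $q\,\mathrm{KL}(\nu\|U)$ (see Gavinsky et al. 2015). Taking $q=\Delta+1$ and applying Pinsker's inequality gives $\sum_i\delta_i^2\le(\Delta+1)t/2$.

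Let $j\in\{0,\dots,n\}$ maximize $\sum_{i\le j}(\delta_i-\eta)$. The maximum is nonnegative, so by Cauchy-Schwarz

$$\eta j\le\sum_{i\le j}\delta_i\le\sqrt{j(\Delta+1)t/2}.$$

Thus $j\le s/2$. Maximality also gives $\sum_{j<i\le l}(\delta_i-\eta)\le0$ for every $l>j$. As the weights are nonnegative and nonincreasing, summation by parts yields

$$\sum_{i>j}\delta_iW_i\le\eta L,\qquad\text{where } L\triangleq\sum_{i>j}W_i.\tag{6}$$

*Erasing the tail.* Replace the coordinates $i>j$ of $X$ by fresh uniform values, one at a time, and call the result $Y$. Such a replacement preserves $U$, so it cannot move any marginal further from $U$. Every intermediate assignment $X'$ is therefore within distance $\delta_i$ of uniform on $N[i]$.

Replacing coordinate $i$ changes the expected cost by $\mathbb E(\bar f_i-f)(X')$. The function $\bar f_i-f$ depends only on $N[i]$, has mean zero under $U$, and has absolute value at most $W_i$. The change is thus at most $2\delta_iW_i$, and (6) gives

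$$\mathbb Ef(Y)\le\mathbb Ef(X)+2\eta L.\tag{7}$$

*Gaining inside the core.* Let $M\triangleq\{j+1,\dots,s\}$, and take an independent set $I'\subseteq M$ with $W(I')\ge W(M)/(\Delta+1)$. Obtain $Z$ from $Y$ by letting the agents in $I'$ respond. Since $0\le g_i\le W_i$, Lemma 1 gives $\mathbb Eg_i(Y)\ge(c-\delta_i)W_i$. Moreover, $Y_{I'}$ is uniform and independent of the rest of $Y$. By (1), (6) and (7),

$$\mathbb Ef(Z)\le\mathbb Ef(X)+3\eta L-\frac{c\,W(M)}{\Delta+1}.\tag{8}$$

Because $N[I']\subseteq K$, the vector $Z_K$ is a function of $Y_K$. Outside $K$, the vector $Z$ agrees with $Y$, so there it is uniform and independent of $Z_K$. Consequently $\mathbb Ef(Z)=\mathbb Ef_K(Z_K)\ge f_K(a^*)$. Combining this with (5) and (8),

$$f(\hat{\mathbf x})\le\mathbb Ef(X)+3\eta L-\frac{c\,(W(M)+W(F))}{\Delta+1}.\tag{9}$$

*Paying for the boundary.* A variable $i>j$ lies in $M$, in $F$, or in $N[K]\setminus\{1,\dots,s\}$. The last set has at most $\Delta^2s$ members, each of weight at most $W_s$. The set $M$ has at least $s/2$ members, each of weight at least $W_s$. Hence $L\le(2\Delta^2+1)(W(M)+W(F))$. By the choice of $\eta$ in (3), the last two terms of (9) have a nonpositive sum. □

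We now allow variables of high degree. Whenever the local completion fails, some branch increases the density of good assignments, and this can happen only a limited number of times.

**Theorem 2.** *Fix $d$ and $\kappa$. On every DCOP with a $\kappa$-degenerate constraint graph,* BRANCH *matches $T$ samples. It is deterministic, enumerates $O(\log T)$ variables along any branch, and takes $T^{O(1)}n^{O(1)}$ operations.*

*Proof.* A branch enumerates at most $(\kappa+1)B_0$ variables. With $Q\triangleq d^{\kappa+1}$, the number of calls satisfies $C(B)\le1+\sum_{j=1}^BQ^jC(B-j)$, so $C(B)\le(3Q)^B$ by induction. Each call takes polynomial time, because in step 2 each $\ell_i$ depends on a bounded number of uniform variables.

Consider the random assignment of step 2. For $i\notin I$, the value $x_i$ is uniform and independent of all earlier variables, so $\ell_i$ has mean zero. For $i\in I$, the minimum of $\ell_i$ over $x_i$ is never positive. It is at most $-w_i/d$ when the earlier neighbors take values at which $w_i$ is attained. These neighbors lie outside $I$, so this has probability at least $d^{-\kappa}$. The recorded assignment thus costs at most

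$$\mathbb E_Uf^a-\lambda\sum_iw_i.\tag{10}$$

Let $\mu_a$ be the fraction of the completions of $a$ that lie in $S_T=\{f\le\theta\}$. Call $(a,B)$ *good* if $\mu_a\ge e^{-\lambda^2B/2}$. The initial call is good. Since budgets decrease, it suffices to show that a good call either records a member of $S_T$ or has a good child.

Suppose that the recorded cost exceeds $\theta$, and let $X$ be uniform on the completions of $a$ in $S_T$. Then (10) exceeds $\mathbb Ef^a(X)$. Put $\xi_i\triangleq-\ell_i/w_i$, or $\xi_i\triangleq0$ if $w_i=0$. We obtain

$$\sum_iw_i\,(\mathbb E\xi_i(X)-\lambda)>0.$$

By summation by parts, there is a $j\ge1$ such that the sum $G$ of the $\xi_i$ over the $j$ heaviest variables has $\mathbb EG(X)>\lambda j$. Under $U$, the $\xi_i$ are martingale differences bounded by 1, so $\mathbb E_Ue^{\lambda G}\le e^{\lambda^2j/2}$.

The function $G$ depends only on $J_j$. The law of $X_{J_j}$ has density $\mu_{a\cup b}/\mu_a$ at $b$, relative to $U$. By Jensen's inequality,

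$$e^{\lambda^2j}<\mathbb Ee^{\lambda G(X)}\le\frac{\max_b\mu_{a\cup b}}{\mu_a}\,e^{\lambda^2j/2}.$$

Some $b$ therefore has $\mu_{a\cup b}>e^{-\lambda^2(B-j)/2}$. As a fraction is at most 1, this forces $j<B$. So the call $(a\cup b,B-j)$ is made, and it is good. □

On arbitrary graphs, randomization gives the sharp rate of exchange.

**Theorem 3.** *For every $d$ and $\epsilon\in(0,1/2)$ there is a $k=O_d(\log(1/\epsilon))$ with the following property. For every cost function and every $m\ge(\log_dT)/(1-\epsilon)$,* FOLD *matches $T$ samples with probability at least $1-16/m-2me^{-\epsilon m/8}$.*

*Proof.* Let $P_\rho$ be the operator on functions on $\mathbb Z_d^n$ that acts in each coordinate as $\rho\,\mathrm{Id}+(1-\rho)\mathbb E_U$. Put $\alpha\triangleq(1-2/d)/\ln(d-1)$, or $\alpha\triangleq1/2$ if $d=2$. Hypercontractivity (Diaconis and Saloff-Coste 1996, Theorems 3.5 and A.1, in dual and tensorized form) states that under $U$,

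$$\langle\phi,P_\rho\phi\rangle\le\|\phi\|^2_{1+\rho^{2\alpha}}\qquad(0\le\rho\le1).\tag{11}$$

Choose the least $k$ such that $\beta\triangleq\alpha k$ satisfies $\beta\ge4$, $(19/20)^{\beta-4}\ln d\le1/4$ and $d^{1-\beta/2}\le\epsilon/8$.

Suppose that $\mathbf y$ and $\mathbf y'$ differ in a fraction $p$ of their coordinates, and put $u\triangleq1-dp/(d-1)$. Evaluated at these two points, one summand of (4) has law $u\,\mathrm{Diag}+(1-u)\,\mathrm{Unif}$ on $\mathbb Z_d^2$. Here Diag is uniform on the diagonal and Unif is uniform on the whole group. Convolving such laws multiplies their parameters. Thus $\mathbf x(\mathbf y)$ is uniform, and

$$\mathbb P\big(\mathbf x(\mathbf y),\mathbf x(\mathbf y')\in S_T\big)=\langle\mathbf 1_{S_T},P_{u^k}\mathbf 1_{S_T}\rangle.$$

The eigenvalues of $P_\rho$ are powers of $\rho$, on eigenspaces that do not depend on $\rho$. So replacing $u$ by $|u|$ cannot decrease the right side. With $\mu\triangleq U(S_T)\ge1/T$ and $z\triangleq|u|^{2\beta}$, (11) bounds it by

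$$\mu^{2/(1+z)}\le\mu^2\,T^{2z/(1+z)}\le\mu^2\,T^{\sqrt z}.$$

Apply Chebyshev's inequality to the number of $\mathbf y$ with $\mathbf x(\mathbf y)\in S_T$. It shows that FOLD fails with probability at most $\mathbb E\,T^{|u|^\beta}-1$, where now $\mathbf y$ and $\mathbf y'$ are independent and uniform. We split this expectation in two.

*Small overlaps.* The variable $u$ is an average of $m$ independent centered terms, each with range at most 2. It is therefore sub-Gaussian with variance proxy $1/m$, which gives $\mathbb Ee^{3mu^2/8}\le(1-3/4)^{-1/2}=2$. For $|u|\le19/20$, the bound $\ln T\le m\ln d$ and convexity give

$$T^{|u|^\beta}\le e^{mu^4/4}\le1+u^2e^{mu^2/4}\le1+\tfrac8m\,e^{3mu^2/8}.$$

This range contributes at most $1+16/m$.

*Large overlaps.* If $u>19/20$, then $p<1/20$. Put $\psi(p)\triangleq p\ln(ed/p)$, with $\psi(0)=0$. A given value of $p$ has probability at most $e^{m(\psi(p)-\ln d)}$, and $u\le e^{-p}$. It thus contributes at most $e^{m\varphi(p)}$, where

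$$\varphi(p)\triangleq\psi(p)-\ln d+(1-\epsilon)e^{-\beta p}\ln d.$$

If $\beta p\ge1$, then $\psi(p)\le\psi(1/20)\le0.34\ln d$ gives $\varphi(p)\le-0.29\ln d\le-\epsilon/8$. If $\beta p<1$, then $1-e^{-\beta p}\ge\beta p/2$ and $e^{-\beta p}\ln d\ge1/4$, so

$$\varphi(p)\le p\ln\big(ed^{1-\beta/2}/p\big)-\epsilon/4\le d^{1-\beta/2}-\epsilon/4\le-\epsilon/8.$$

There are at most $m$ such values of $p$. The case $u<-19/20$ occurs only for $d=2$, where it is symmetric. Large overlaps therefore contribute at most $2me^{-\epsilon m/8}$. □

We finish with lower bounds. They show that the core has the right order of size, that Theorem 1 needs its degree bound, and that the rate in Theorem 3 is optimal.

**Theorem 4.** *Parts (a) and (b) assume $\mathrm P\ne\mathrm{NP}$.*

*(a) Consider Boolean DCOPs with rational costs, arity 2 and degree at most 3. No algorithm that is polynomial in the input size and $\log T$ matches $T$ samples using one exact solution of such a DCOP on fewer than $\log_2T$ variables.*

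*(b) On 4-degenerate graphs, no algorithm that is polynomial in the input size and $T$ always attains the expected cost of* RANDOM *with $T$ samples.*

*(c) Let $T$ be a power of $d$. If $d^m$ assignments are chosen, possibly at random, without looking at the costs, then on some DCOP they include one that matches $T$ samples with probability at most $d^m/T$.*

*Proof.* Max-Cut is NP-hard on graphs of degree at most 3 (Yannakakis 1978).

(a) We use self-reduction, as in (Chen, Flum, and Müller 2011). For $T=2^n$, only optimal assignments match $T$ samples. The algorithm would thus reduce exact optimization on $n$ variables to one instance on fewer variables, and we can recurse.

It remains to keep the numbers short. Given $w\in\mathbb Q^q$ and an integer $N$, Frank and Tardos (1987) compute in polynomial time an integer vector $w'$, of length polynomial in $q$ and $\log N$, such that $w'\cdot b$ and $w\cdot b$ have the same sign for all integer $b$ with $\|b\|_1<N$. Apply this to the $O(n)$ table entries before each step, with $N$ more than twice the number of constraints. The order of the assignments is preserved, so the recursion solves Max-Cut in polynomial time.

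(b) Take a graph of degree at most 3 on $n$ vertices, and a target cut size $1\le q\le3n/2$. Add a Boolean variable $x_0$, and let

$$f=x_0\,\big(2q-1-2\,\mathrm{cut}(x_1,\dots,x_n)\big).$$

Placing $x_0$ first shows that the constraint graph is 4-degenerate. The best sample costs at most $3n$, and its cost is positive only if every sample has $x_0=1$. If a cut of size at least $q$ exists, the best sample costs at most $-1$ with probability at least $2^{-(n+1)}$. Its expected cost is then at most $3n2^{-T}-2^{-(n+1)}$, which is negative for $T=2n+3$. Any assignment of negative cost exhibits such a cut.

(c) Take $\log_dT$ variables and unary constraints with a unique, uniformly random optimum. Only the optimum matches $T$ samples, and it is chosen with probability at most $d^m/T$. By averaging, the same holds for some fixed optimum. □

## 5 Algorithmic Consequences

The constants in (3) are large and have not been optimized, so we give asymptotic comparisons and report no experiments. In this section $d$ and $\Delta$ are fixed.

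### Running Time

The core is an induced subproblem, so it inherits the structure of the constraint graph. Any speedup for exact search then becomes a speedup over sampling.

**Corollary 1.** *An assignment of cost at most $V(T)$ can be found deterministically*

*(a) with $O(n\log n)+\exp(O(\sqrt{\log T}))$ operations, if the graph is planar or excludes any fixed minor;*

*(b) in time $\exp\big(O(\log T/\sqrt{\log\log T})\big)\,(nH)^{O(1)}$ for large $T$, on any graph, if all entries lie in $\{0,\dots,H\}\cup\{\infty\}$.*

*Proof.* (a) Every $q$-vertex subgraph has a balanced separator of size $O(\sqrt q)$, which can be found in polynomial time (Alon, Seymour, and Thomas 1990). Recursive separation gives an elimination order for the core of width $O(\sqrt{|K|})$. Dynamic programming along this order minimizes $f_K$.

(b) Define the width of a table as the logarithm of its number of entries. Gaspers (2026, Theorem 27) computes the sum over all assignments of a product of tables, in any commutative ring, with $2^{O(\Lambda/\sqrt{\log(2+\Lambda/\omega)})}$ operations. Here $\Lambda$ is the total width and $\omega$ is the largest width. For the core, $\Lambda=O(\log T)$ and $\omega=O(1)$.

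After introducing penalties and clearing a constant denominator, the costs of the core are nonnegative integers bounded by $(nH)^{O(1)}$. Replace each cost $e$ by $z^e$, for an indeterminate $z$. The lowest power of $z$ in the sum is the optimum. Ring operations take polynomial time if we truncate above the largest total cost and reduce coefficients modulo an integer larger than $d^{|K|}$. Fixing variables one at a time recovers a minimizer. □

In case (a), polynomial time suffices for $T=n^{\log n}$. On a grid, neither RANDOM with that many samples nor DPOP on the whole problem runs in polynomial time.

### Restarts of Local Search

The benchmark can also be raised from blind sampling to repeated local search. Call an algorithm *local* if each agent draws a uniform seed from a set of bounded size, and its final value is determined by the seeds and constraints within a bounded distance. Examples are a fixed number of rounds of MGM, or of DSA with a fixed rational activation probability, from a random start. Another is a sample of RANDOM in which the leaves of the pseudo-tree minimize their constraints.

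**Corollary 2.** *For every local algorithm, one exact optimization over $O(\log T)$ seeds deterministically yields a run whose cost is at most the expected best cost of $T$ independent runs.*

*Proof.* The final value of each constraint depends only on the seeds within a bounded distance of its scope. As a function of the seeds, the final cost is therefore a DCOP with bounded domains and bounded degree. Apply Theorem 1 to it. □

## 6 Conclusions

We asked how much exact search $T$ random samples are worth, and found the answer to be $\Theta(\log T)$ variables. On graphs of bounded degree, these variables can be read off the local cost ranges. The resulting deterministic algorithm inherits every bound on the expected regret of RANDOM, instance by instance. On sparse graphs the variables can be chosen adaptively, and on arbitrary graphs they can be created by a random substitution of optimal rate.

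Three questions remain open. We do not know whether the search in Theorem 2 can be reduced to $T^{o(1)}$ work, or whether a deterministic algorithm polynomial in $n$ and $T$ exists on dense graphs. Finally, DUCT adapts its samples, so its output can have divergence larger than $\ln T$. Our results do not determine how much exact search that adaptivity is worth.
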